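# Ensemble Size in Uncertainty-Aware Selection of Online Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uncertainty-Aware selection deploys the online algorithm with the highest mean return over $n$ simulators generated from offline data. Its known regret guarantee concerns one tuning parameter and infinitely many simulators. We determine how many simulators the rule needs when every online algorithm is a candidate. In a $K$-armed bandit with $d$ parameters per arm and horizon $T$, the selected algorithm has regret $\Omega(Tn^{-2/d})$ with probability bounded away from zero. We prove an upper bound that matches up to logarithmic factors. Hence about $T^{d/2}$ independent simulators are necessary and sufficient for polylogarithmic regret, for every fixed $K$. The loss arises because the selected algorithm recognizes a simulator from the rewards of a single arm. Rounding the simulators to a grid prevents this and reduces the required number to polylogarithmic in $T$. For $d=1$, a rounded ensemble of fixed size gives logarithmic regret.

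## 1 Introduction

An online learning algorithm often has to be chosen before it can be tried in the field. A common remedy is to compare the candidates in a simulator fitted to offline data, which is called *Plug-In* selection. Guo, Xu, Xu and Zhang (2026) study *Uncertainty-Aware* (UA) selection, which averages the comparison over an ensemble of perturbed simulators. They analyze the choice of the exploration parameter of UCB or Thompson Sampling in a two-armed Gaussian bandit. There, UA never has a worse regret growth rate than Plug-In, and it sometimes turns polynomial regret into logarithmic regret.

That guarantee is proved for an infinite ensemble, and its authors raise the extension to richer algorithm designs as future work. Ensemble size matters for such an extension, because a flexible algorithm can adapt to the particular simulators on which it is scored. We study the limiting case in which the candidates are all online algorithms. This is the usual idealization of training a policy with memory on a set of simulators.

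We make three contributions.

1. **A tight lower bound on the number of simulators.** With $n$ independent simulators, UA selection has regret $\Omega(Tn^{-2/d})$ with constant probability (Theorem 1). The bound applies to the ensemble of Guo et al., and it is tight up to logarithmic factors (Theorem 2). Gaussian arms require about $\sqrt T$ simulators if their variances are known, and about $T$ if each arm's variance is also resampled.
2. **An exponential saving from rounding.** After rounding to a grid, polylogarithmically many simulators give polylogarithmic regret. For $d=1$, rounding a fixed ensemble can change its regret from linear to logarithmic (Theorem 3).
3. **A transfer inequality for arbitrary ensembles.** Proposition 4 controls the selected algorithm in an environment that need not belong to the ensemble.

The guarantees of UA selection can therefore be extended to the largest candidate class, but the cost depends sharply on how the ensemble is built.

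## 2 Problem setup

**Decision-making environment.** There are $K\ge2$ arms. Rewards come from a minimal exponential family with densities
$$p_u(y)=\exp\{\langle u,\varphi(y)\rangle-\psi(u)\},\qquad u\in\mathbb R^d,\qquad \varphi_1(y)=y,$$
and means $\mu(u)=\partial_1\psi(u)$. Bernoulli, Poisson and known-variance Gaussian rewards have $d=1$. Gaussian rewards with unknown variance have $d=2$.

Let $\Lambda$ be a compact box in the interior of the natural parameter space. Each $\lambda\in\Lambda^K$ defines a bandit $M_\lambda$. The true environment is $M^*=M_{\lambda^*}$, where $\lambda^*$ is interior to $\Lambda^K$ and the means $\mu_a=\mu(\lambda_a^*)$ satisfy $\mu_1>\dots>\mu_K$. We write $A_t$ for the action, $\mathcal H_t$ for the history and $N_a(t)$ for the pull counts. The regret is
$$\mathrm{Reg}_T(\pi,M_\lambda)=\mathbb E_{\pi,\lambda}\sum_{t=1}^T\Big(\max_a\mu(\lambda_a)-\mu(\lambda_{A_t})\Big).$$

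**Offline dataset and ensemble.** We condition on the offline data throughout. The data determine a distribution $Q$ on $\Lambda^K$, whose density we assume lies between two positive constants. One example is the parametric bootstrap of each Gaussian arm's mean and variance, conditioned on $\Lambda^K$. The members $\lambda^{(1)},\dots,\lambda^{(n)}$ are independent draws from $Q$, and $\nu$ is their empirical distribution.

**Uncertainty-Aware selection rule.** A UA selection is any
$$\widehat\pi\in\arg\min_\pi\int\mathrm{Reg}_T(\pi,M_\lambda)\,\nu(d\lambda),\tag{1}$$
where $\pi$ ranges over all online algorithms. A minimizer exists by backward induction.

Let $\nu_t$ be the posterior given $\mathcal H_t$ when $\nu$ is used as a prior. Call $\pi$ *$\eta$-optimal* if, after almost every history, its remaining regret averaged over $\nu_t$ is within $\eta$ of the minimum. By dynamic programming, every UA selection is $0$-optimal. All reward laws have the same null sets, so this also holds along histories generated by $M^*$.

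### 2.1 Related work

Rule (1) is the domain randomization oracle of Chen et al. (2022). Their bounds for finite ensembles, like those of Mutti and Tamar (2024), assume that the true environment is a member. A bootstrap ensemble with a density almost surely violates this assumption. Lattimore (2016) proves logarithmic regret for the Bayes-optimal policy with two Gaussian arms and independent Gaussian priors. Our prior is discrete, misses the truth, and couples the arms.

Bounds on the number of training tasks are available for tuning a few bandit hyperparameters (Sharma and Suggala, 2025). For unrestricted policies, Rimon et al. (2022) smooth the empirical prior and bound the excess Bayes risk, using a number of tasks exponential in the dimension of the task distribution. We bound the regret of the unsmoothed rule at a fixed environment from both sides. The exponent involves $d$ and not the full dimension $Kd$. The failure is a form of task memorization (Yin et al., 2020).

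The closest precedent for our mechanism is Zhou et al. (2022), who study Thompson Sampling with static particles. They observe that it can be inconsistent, and argue that a product set of particles restores consistency for two Bernoulli arms. Their balance condition for surviving particles is related to the equilibria of misspecified learners in Esponda and Pouzo (2016). The idea that a product support helps is theirs. We add matching finite-horizon rates, for any number of arms, for the algorithm selected by (1).

## 3 Independent vs. rounded ensembles in multi-armed bandits

This section establishes two findings:

(a) An independent ensemble lets the selected algorithm infer every arm from the best arm alone. In $M^*$, this inference can cause one mistake every $n^{2/d}$ rounds.

(b) Rounding removes this inference, because many members then agree on any given arm.

The constants $c,C,T_0>0$ may depend on the reward family, $\Lambda$, $K$, $\lambda^*$ and $Q$. They do not depend on $n$ or $T$.

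### 3.1 Independent ensembles need $T^{d/2}$ members

**Theorem 1 (Lower bound).** *Let $T\ge T_0$ and $1\le n\le(T/\log^3T)^{d/2}$.*

*(i) With probability at least $c$ over the ensemble, every UA selection satisfies*
$$\mathrm{Reg}_T(\widehat\pi,M^*)\ge c\,Tn^{-2/d}.$$
*On the same event, the bound holds for every $n^{2/d}$-optimal algorithm.*

*(ii) The bound for UA selections also holds, with $d=1$, in the two-armed Gaussian setting of Guo et al. (2026, eq. 7). There, each member has independent Gaussian perturbations of the fitted means and keeps the fitted variances $\widehat\sigma_1^2,\widehat\sigma_2^2>0$.*

The member that best fits arm 1 is at distance about $n^{-1/d}$ from the truth on that arm. With constant probability, it is a member in which arm 2 is better. Each pull of arm 1 then adds about $n^{-2/d}$ to its log-likelihood advantage. Offsetting this advantage takes a pull of another arm every $n^{2/d}$ rounds.

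Over the unrestricted class, Plug-In always plays the arm with the highest fitted mean. Its regret is zero whenever the offline data identify the best arm. On those same datasets, part (ii) gives UA linear regret with constant probability, for every fixed $n$. Thus the comparison in Theorem 3(i) of Guo et al. does not extend to finite ensembles and general candidates.

**Theorem 2 (Matching upper bound).** *Let $T\ge T_0$ and $n\ge1$. With probability at least $1-1/\log T$ over the ensemble, every UA selection satisfies*
$$\mathrm{Reg}_T(\widehat\pi,M^*)\le(\log T)^{30K^2d}\big(1+Tn^{-2/d}\big).$$

For $n=T^\alpha$, the two theorems identify the regret exponent $(1-2\alpha/d)_+$. Covering $\Lambda^K$ at the statistical resolution $T^{-1/2}$ would take $T^{Kd/2}$ members. Far fewer suffice because a good algorithm measures only one arm precisely. The main work is to show that the selected algorithm behaves this way, including on rare runs in which it favors several inferior arms in succession. Both proofs are in Appendix A.

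### 3.2 Rounding reduces the ensemble size exponentially

Fix a mesh $h>0$, draw $U$ uniformly from $[0,h)^d$, and let $G=\Lambda\cap(U+h\mathbb Z^d)$. The *rounded ensemble* replaces each $\lambda_a^{(i)}$ by its nearest point in $G$. Rule (1) is then applied to the empirical distribution of the rounded members.

**Theorem 3 (Rounded ensembles).**

*(i) Let $T\ge T_0$, $h=(\log T)^{-3}$ and $n\ge(\log T)^{3Kd+1}$. With probability at least $1-1/\log T$, every UA selection from the rounded ensemble satisfies*
$$\mathrm{Reg}_T(\widehat\pi,M^*)\le(\log T)^{20Kd}.$$

*(ii) Let $d=1$, and fix $n$ and a sufficiently small $h$, depending on $M^*$. With probability at least $1-C_he^{-c_hn}$, the UA selections from this fixed rounded ensemble have regret $O(\log T)$ as $T\to\infty$. Here $c_h,C_h>0$ do not depend on $n$.*

The true environment is almost surely off the grid, so the selected algorithm still settles on an incorrect parameter for the arm it plays most. That parameter no longer determines its beliefs about the other arms. Random designs are valued in hyperparameter search because their points differ in every coordinate (Bergstra and Bengio, 2012). In a simulator ensemble, the same property causes the loss in Theorem 1. The proof of Theorem 3 is in Appendix B.

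## 4 Beyond independent draws: transferring optimality to the true environment

The objective (1) does not involve $M^*$. To reach $M^*$, we use the fact that the selected algorithm remains optimal after every history. Its mistakes then have exponential tails under the ensemble, which allows a change of measure at logarithmic cost.

Fix $\varepsilon\in(0,1]$. Let $\mathcal S$ be the set of $\lambda$ whose best mean exceeds all the others by at least $\varepsilon$. Let $\mathcal S_j\subset\mathcal S$ be the subset on which arm $j$ is not optimal. Define
$$X_t=\sum_{s=1}^t\nu_{s-1}(\mathcal S_{A_s}),$$
which counts mistakes as the algorithm's own posterior assesses them. Let $Z_t$ be the likelihood ratio of $\mathcal H_t$ under the $\nu$-mixture to $\mathcal H_t$ under $M^*$.

**Proposition 4 (Transfer inequality).** *Let $\nu$ be any distribution on $\Lambda^K$, let $T\ge3$, and run a minimizer of (1) in $M^*$. With probability at least $1-1/T$,*
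$$X_t\le C\varepsilon^{-3}\log T\cdot\log(2T/Z_t)\qquad\text{for all }t\le T.$$
*The constant $C$ does not depend on $\nu$ or $\varepsilon$.*

The proof is in Appendix C. Given this inequality, Theorem 2 requires a lower bound on $Z_t$ and a lower bound on the posterior probability that a true mistake is a mistake.

## 5 Discussion

With unrestricted candidates, the size of an independent ensemble is governed by the number of parameters that the best action reveals. Resampling more of those parameters makes members easier to recognize and increases the number required.

The results have several limits. Theorem 1 concerns the selection rule, and an algorithm that ignores the ensemble can still have logarithmic regret. Its constant depends on the probability that a member reverses the ranking of the arms, which is small when offline data are plentiful. The upper bounds assume exact optimization, distinct means, and a compact family containing $M^*$. We have not optimized their logarithmic factors. Whether a similar threshold holds in Markov decision processes remains open.

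## A Theoretical analysis of independent ensembles

**Notation.** Throughout, $T$ is large, $L=\log T$, $m=L^3$ and $D=Kd$. On $\Lambda$ we have $cI\preceq\nabla^2\psi\preceq CI$, and in particular $\partial_1\mu\ge c$.

Let $\delta=\min_a(\mu_a-\mu_{a+1})$. Fix $\rho_0>0$ such that, for each $a$, the ball $|u-\lambda_a^*|\le\rho_0$ lies in $\Lambda$ and $|\mu(u)-\mu_a|\le\delta/4$ on it. Points of this ball are *accurate* for arm $a$.

Let $Y_{a,k}$ be the reward from the $k$th pull of arm $a$ in $M^*$. Put $S_{a,k}=\sum_{i\le k}(\varphi(Y_{a,i})-\nabla\psi(\lambda_a^*))$ and $f_a(u)=\mathrm{KL}(p_{\lambda_a^*}\|p_u)$. The log-likelihood ratios against the truth are
$$\ell_{a,k}(u)=\langle u-\lambda_a^*,S_{a,k}\rangle-kf_a(u),\qquad \ell_t(\lambda)=\sum_a\ell_{a,N_a(t)}(\lambda_a).$$
Thus $Z_t=\int e^{\ell_t}d\nu$ and $d\nu_t=e^{\ell_t}d\nu/Z_t$. The variable
$$\zeta_a=\max_{0\le k\le m}\ \max_{u\in\Lambda}e^{\ell_{a,k}(u)}\ge1$$
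measures how misleading the early rewards of arm $a$ are. It plays the role of the posterior odds in Agrawal and Goyal (2013). The event $\mathcal E$ of typical rewards is defined in Lemma 5.

For Theorem 2, set $\varepsilon=L^{-6D}$, $\Gamma=n^{2/d}L^{-2K-6}$ and $\bar N_a(t)=N_a(t)+1$. When $\Gamma\ge1$, let $\omega_t$ be the least $\omega\ge1$ such that
$$\prod_a\max\{1,\bar N_a(t)/\omega\}\le\Gamma.\tag{2}$$
The sequence $\omega_t$ is nondecreasing, and equality holds in (2) when $\omega_t>1$. Informally, $\omega_t>1$ means that the data have become finer than the ensemble.

### A.1 Main results and proofs

**Proof of Theorem 1.**

*A bad ensemble.* Since $\lambda_1^*$ is interior, there is $\gamma>0$ such that $\{u\in\Lambda:\mu(u)\ge\mu_1+2\gamma\}$ has positive volume. Let $r,\kappa\in(0,1/2)$ be small constants and put $\rho=rn^{-1/d}$. Define
$$I=\{\lambda:|\lambda_1-\lambda_1^*|\le\rho\},\qquad J=\{\lambda:|\lambda_1-\lambda_1^*|\le\kappa\rho,\ \mu(\lambda_2)\ge\mu_1+2\gamma\}.$$
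For small $r$, we have $Q(I)\le1/(2n)$, $Q(J)\ge c(\kappa r)^d/n$, and $\mu(\lambda_2)-\mu(\lambda_1)\ge\gamma$ on $J$. The probability that one member $\lambda^\circ$ lies in $J$ and all the others lie outside $I$ is
$$nQ(J)(1-Q(I))^{n-1}\ge c(\kappa r)^d/2.$$
Fix such an ensemble.

*Few mistakes force the posterior onto $\lambda^\circ$.* Let $\mathcal A=\{T-N_1(T)\le\kappa^2\rho^2T\}$. On $\mathcal A\cap\mathcal E$, every $t\ge T/2$ has $N_1(t)\ge T/4$. Inequality (4) of Lemma 5 then gives
$$\ell_t(\lambda^\circ)\ge-C(\kappa^2\rho^2T+L^2),\qquad \ell_t(\lambda)\le-c\rho^2T+CL^2$$
for every other member $\lambda$. These constants do not depend on $r$ or $\kappa$. We have $\rho^2T\ge r^2L^3$, so for small $\kappa$ the difference is at least $L^2$. Since $n\le T^{d/2}$,
$$\nu_t(\{\lambda^\circ\})\ge1-ne^{-L^2}\ge1-T^{-3}.$$
Call a time $t$ *locked* if $\nu_t(\{\lambda^\circ\})\ge1-T^{-3}$.

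*UA selections.* At a locked time, always playing the best arm of $\lambda^\circ$ has remaining posterior regret $O(T^{-2})$. One pull of arm 1 has posterior regret at least $\gamma/2$. So $\widehat\pi$ does not pull arm 1 at a locked time. On $\mathcal A\cap\mathcal E$, its last $\lfloor T/2\rfloor$ pulls would all be suboptimal, which contradicts $\mathcal A$. Hence $\mathbb P(\mathcal A)\le1/T$, and the regret is at least $\delta\kappa^2\rho^2T/2$.

*Approximately optimal algorithms.* Let $\pi$ be $n^{2/d}$-optimal. If $\mathbb P(\mathcal A)\le1/2$, the same bound holds. Otherwise every $t\ge T/2$ is locked with probability at least $1/3$. Put $\tau=\lceil\rho^{-2}\rceil$ and condition on a history that is locked at a time $t\le T-\tau$.

The remaining regret of $\pi$ in $M_{\lambda^\circ}$ is at most $2(n^{2/d}+1)\le4n^{2/d}$. In that environment, the next $\tau$ pulls are therefore all of arm 1 with probability at most
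$$\frac{4n^{2/d}}{\gamma\tau}\le\frac{4r^2}{\gamma}\le\frac14.$$
This event depends only on the algorithm's randomization and the next $\tau$ rewards of arm 1. The KL divergence between the laws of those rewards in $M^*$ and $M_{\lambda^\circ}$ is $\tau f_1(\lambda_1^\circ)\le C\kappa^2\le1/8$. By Pinsker's inequality, the event has probability at most $1/2$ in $M^*$.

The second half of the horizon contains at least $\rho^2T/5$ disjoint blocks of length $\tau$. Each contributes at least $1/6$ of a suboptimal pull in expectation. This proves (i).

*Part (ii).* Index the members by their mean vectors in $\mathbb R^2$. The posterior has the same form, with
$$\ell_{a,k}(u)=\widehat\sigma_a^{-2}\Big[(u-\mu_a)\sum_{i\le k}(Y_{a,i}-\mu_a)-\frac k2(u-\mu_a)^2\Big].$$
On $\mathcal E$, (4) holds for all real $u$. Take $\gamma=1$ and require $\lambda_2\in[\mu_1+2,\mu_1+3]$ in $J$. The bounds on $Q(I)$ and $Q(J)$ still hold. With probability $1-o(1)$, all members lie in $[-T,T]^2$. The optimal remaining regret at a locked time is then at most $2/T$, and the argument for UA selections applies. ∎

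**Proof of Theorem 2.** We may assume $\Gamma\ge2m$, since otherwise the claimed bound exceeds the trivial bound $CT$. Fix an ensemble that is regular in the sense of Lemma 6. Work on the intersection of $\mathcal E$ with the event of Proposition 4. Its complement contributes $O(1)$ to the regret. By Lemma 7(i),
$$X_t\le CL^3\varepsilon^{-3}\omega_t\qquad\text{for all }t\le T.$$

Let $P=L^{20D+4}$ and $W=\prod_{j=2}^K(2P\zeta_{j-1})$. Suppose first that $W\le\Gamma/(2m)$. We prove by induction that, for every $t$,
$$\omega_t=1\quad\text{or}\quad N_1(t)\ge m\omega_t.\tag{$*$}$$
This holds at $t=0$. Assume it holds for all $s<t$, and fix $j\ge2$. Split the pulls of arm $j$ in rounds $s+1\le t$ into three groups.

- Pulls with $N_j(s)<m\omega_s$. There are at most $m\omega_t+1$ of these.
- Other pulls with $\omega_s=1$. By Lemma 7(iii), each adds at least $cL^{-2D}/\zeta_{j-1}$ to $X$. If $s_0$ is the last such time, then $X_{s_0+1}\le X_{s_0}+1\le CL^3\varepsilon^{-3}$. So there are at most $CL^{2D+3}\varepsilon^{-3}\zeta_{j-1}$ of these.
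- The remaining pulls. They have $N_1(s)\ge m\omega_s$ by $(*)$. By Lemma 7(ii), each adds at least $cL^{-2D}$ to $X$. So there are at most $CL^{2D+3}\varepsilon^{-3}\omega_t$ of these.

Therefore
$$\bar N_j(t)\le P(\zeta_{j-1}+\omega_t)\le2P\zeta_{j-1}\omega_t.\tag{3}$$
If $\omega_t>1$, equality in (2) gives $\Gamma\le W\max\{1,\bar N_1(t)/\omega_t\}$. Hence $\bar N_1(t)/\omega_t\ge\Gamma/W\ge2m$. This proves $(*)$ at time $t$, and it also shows that $\omega_t\le1+2TW/\Gamma$.

Substituting into the first inequality of (3) gives
$$\sum_{j\ge2}N_j(T)\le CPW(1+T/\Gamma).$$
The same bound holds when $W>\Gamma/(2m)$, because then $T\le2mTW/\Gamma$.

Each $\zeta_a$ appears at most once in $W$, and the arms' reward sequences are independent. Lemma 5 gives $\mathbb E[W\mathbf 1_{\mathcal E}]\le C(Pm^{d+1})^{K-1}$. The resulting power of $L$ is
$$K(20D+4)+3(d+1)(K-1)+2K+6\le26K^2d,$$
which proves the theorem. ∎

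### A.2 Auxiliary lemmas

**Lemma 5 (Likelihood bounds).** *Let $\mathcal E_a=\{|S_{a,k}|\le C_0L\sqrt k\text{ for all }k\le T\}$ and $\mathcal E=\bigcap_a\mathcal E_a$. For a large constant $C_0$, $\mathbb P(\mathcal E)\ge1-1/T$. On $\mathcal E_a$, for all $k\le T$ and $u\in\Lambda$,*
$$-C(k|u-\lambda_a^*|^2+L^2)\le\ell_{a,k}(u)\le-ck|u-\lambda_a^*|^2+CL^2,\tag{4}$$
$$|\nabla\ell_{a,k}(u)|\le C(L\sqrt k+k|u-\lambda_a^*|).\tag{5}$$
*Moreover, $\mathbb E[\zeta_a\mathbf 1_{\mathcal E_a}]\le Cm^{d+1}$.*

**Proof.** The Hessian bounds give $f_a(u)\asymp|u-\lambda_a^*|^2$ and $|\nabla f_a(u)|\le C|u-\lambda_a^*|$. For any unit vector $v$,
$$\mathbb E\exp\{\rho_0\langle v,S_{a,k}\rangle/\sqrt k\}=\exp\{kf_a(\lambda_a^*+\rho_0v/\sqrt k)\}\le C.$$
Markov's inequality and a union bound over $a$, $k$ and the signed coordinate vectors give the first claim. Inequality (4) follows from the AM–GM inequality, and (5) follows by differentiation.

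For $k\le m$, (5) shows that $\ell_{a,k}$ is $Cm$-Lipschitz. Let $\mathcal N$ be a $1/m$-net of $\Lambda$ with at most $Cm^d$ points. On $\mathcal E_a$,
$$\zeta_a\le C\sum_{k\le m}\sum_{u\in\mathcal N}e^{\ell_{a,k}(u)}.$$
Each summand is a likelihood ratio and has mean one. ∎

For scales $w_a\in\{1,\frac12,\frac14,\dots\}\cap[1/T,1]$, we use two kinds of boxes. A *cell* is a product $\prod_aB_a$, where $B_a$ is one of the boxes obtained by cutting each side of $\Lambda$ into $1/w_a$ equal parts. A *centered box* is
$$\prod_a\{u\in\Lambda:|u-\lambda_a^*|_\infty\le w_a\operatorname{diam}\Lambda\}.$$

**Lemma 6 (Regular ensembles).** *Let $B=\prod_aB_a\subset\Lambda^K$ be a box in which each $B_a$ either is accurate throughout or has first side of length at least $w$. Then*
$$Q(B\setminus\mathcal S)\le C(\varepsilon/w)\,Q(B).\tag{6}$$
*With probability at least $1-1/L$, the ensemble is **regular**, meaning that both of the following hold.*

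*(R1) If $A$ is a cell or the intersection of a cell with $\mathcal S$, and $Q(A)\ge L^2/n$, then $Q(A)/2\le\nu(A)\le2Q(A)$.*

*(R2) If $B$ is a centered box with $Q(B)\le L^{4D}/n$, then every member in $B$ lies in $\mathcal S$.*

**Proof.** Outside $\mathcal S$, two arms have means within $\varepsilon<\delta/2$ of each other. They cannot both be accurate, so one of their boxes has first side at least $w$. Since $\partial_1\mu\ge c$, a near tie confines that coordinate to an interval of length $C\varepsilon$. Integrating and summing over pairs of arms gives (6).

There are at most $CT^D$ sets in (R1). By Chernoff's bound, each fails with probability at most $2e^{-L^2/8}$. There are at most $CL^K$ centered boxes, and (6) applies to each with $w=\rho_0/\sqrt d$. So (R2) fails with probability at most $CL^{K+4D}\varepsilon\le CL^{-2}$. ∎

**Lemma 7 (The posterior recognizes mistakes).** *Suppose that $\Gamma\ge1$, the ensemble is regular and $\mathcal E$ holds. Then, for every $t\le T$:*

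*(i) $\log(1/Z_t)\le CL^2\omega_t$.*

*(ii) If $j\ge2$ and $N_1(t),N_j(t)\ge m\omega_t$, then $\nu_t(\mathcal S_j)\ge cL^{-2D}$.*

*(iii) If $j\ge2$, $\omega_t=1$ and $N_j(t)\ge m$, then $\nu_t(\mathcal S_j)\ge cL^{-2D}/\zeta_{j-1}$.*

**Proof.** We drop $t$ from the counts. Note that $\Gamma^{-d/2}=L^{D+3d}/n$.

Take a cell $B\ni\lambda^*$ whose scales are within a factor of two of $\min\{1,(\omega_t/\bar N_a)^{1/2}\}$. By (2), $Q(B)\ge c\Gamma^{-d/2}\ge L^2/n$. So (R1) gives $\nu(B)\ge Q(B)/2\ge cT^{-D/2}$. On $B$, (4) gives $\ell_t\ge-C(\omega_t+L^2)$. This proves (i).

By (i) and the upper bound in (4), for a large constant $C_1$ the set
$$B^+=\{\lambda\in\Lambda^K:\bar N_a|\lambda_a-\lambda_a^*|^2\le C_1L^2\omega_t\text{ for all }a\}$$
satisfies $\nu_t(B^+)\ge1/2$.

*Case $\omega_t>1$.* The set $B^+$ lies in a centered box with scales at most $CL\min\{1,(\omega_t/\bar N_a)^{1/2}\}$. By equality in (2), the $Q$-mass of this box is at most $CL^D\Gamma^{-d/2}\le L^{4D}/n$. By (R2), every member in $B^+$ lies in $\mathcal S$. If $N_1,N_j\ge m\omega_t$, then $\lambda_1$ and $\lambda_j$ are accurate on $B^+$, so arm $j$ is not optimal there. Hence $\nu_t(\mathcal S_j)\ge1/2$.

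*Case $\omega_t=1$.* Use cells whose scales $w_b$ are within a factor of two of $1/(L\bar N_b^{1/2})$. By (2), each has $Q$-mass of order
$$q=\prod_bw_b^d\ge cL^{-D}\Gamma^{-d/2}\ge cL^3/n.$$
At most $CL^{2D}$ such cells cover $B^+$. Write $\ell^*=\max_\lambda\ell_t(\lambda)$. Then (R1) gives
$$Z_t\le2\int_{B^+}e^{\ell_t}d\nu\le CL^{2D}qe^{\ell^*}.\tag{7}$$

Fix $a<j$ and suppose $N_j\ge m$. For each arm $b$, let $v_b$ maximize $\ell_{b,N_b}$ over $\Lambda$, taking $v_b=\lambda_b^*$ if $N_b=0$. If $N_a<m$, replace $v_a$ by $\lambda_a^*$ and set $z=\zeta_a$. Otherwise set $z=1$. Then $\ell_t(v)\ge\ell^*-\log z$.

Let $B$ be a cell containing $v$. Since $\ell_{b,N_b}(v_b)\ge0$, (4) shows that $|u-\lambda_b^*|\le CL\bar N_b^{-1/2}$ on $B_b$. By (5), the gradient of $\ell_{b,N_b}$ on $B_b$ is at most $CL\bar N_b^{1/2}$. Therefore $\ell_t\ge\ell^*-\log z-C$ on $B$.

The box $B_a$ is accurate, as is every $B_b$ with $N_b\ge m$. In particular, $B\cap\mathcal S\subset\mathcal S_j$. All the other boxes have sides at least $c/m$, so (6) gives $Q(B\cap\mathcal S)\ge Q(B)/2$. By (R1), $\nu(B\cap\mathcal S)\ge cq$. Together with (7), this yields $\nu_t(\mathcal S_j)\ge cL^{-2D}/z$. Take $a=1$ for (ii) and $a=j-1$ for (iii). ∎

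## B Theoretical analysis of rounded ensembles

**Notation.** We keep the notation of Appendix A, with $\nu$ now the rounded ensemble. Let $\bar\nu_t$ be the posterior under the uniform prior on $G^K$. It is a product measure. If every point of $G^K$ has $\nu$-mass at least $\chi$, Bayes' formula gives
$$\chi\bar\nu_t\le\nu_t\le\chi^{-1}\bar\nu_t.\tag{8}$$
Let $g_j$ minimize $f_j$ over $G$.

### B.1 Main results and proofs

**Proof of Theorem 3.**

*Part (i).* We have $|G|\le Ch^{-d}$, and a draw is rounded to any given point of $G^K$ with probability at least $ch^D$. Since $nh^D\ge L$, Chernoff's bound shows that (8) holds with $\chi=ch^D$, except with probability $Ch^{-D}e^{-cL}$.

We next show that the random shift separates the values of $f_j$ on $G$. Fix distinct $z,z'\in h\mathbb Z^d$. Consider $f_j(z+U)-f_j(z'+U)$ on the convex set of shifts for which both points lie in $\Lambda$. By strong convexity, its derivative in the unit direction of $z-z'$ is at least $ch$. Integrating along that direction, its absolute value is at most $\beta$ with probability at most $C\beta/h^2$.

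There are at most $Ch^{-2d}$ relevant pairs. Take $\beta=h^{2d+3}$. Except with probability $Ch$,
$$f_j(g)-f_j(g_j)\ge\beta\qquad\text{for all }j\text{ and all }g\in G\setminus\{g_j\}.$$
Fix an ensemble with both properties, and work on $\mathcal E$. Since $f_j(g_j)\le Ch^2$, each $g_j$ is accurate.

For $k\ge k_0:=L^3/\beta^2$ and $g\ne g_j$,
$$\ell_{j,k}(g_j)-\ell_{j,k}(g)\ge k\beta-CL\sqrt k\ge L^3/2.$$
By (8),
$$N_j(t)\ge k_0\quad\Longrightarrow\quad\nu_t(\lambda_j\ne g_j)\le T^{-4}.\tag{9}$$

Let $g^\circ$ be a grid point nearest to $\lambda_1^*$. If $N_1(t)\le m$, then (5) gives $\ell_{1,N_1(t)}(g^\circ)\ge-Cmh=-C$. Hence $\bar\nu_t(\lambda_1=g^\circ)\ge c/(|G|\zeta_1)$. If $N_1(t)>m$, then (4) shows that $g^\circ$ has higher likelihood than every inaccurate point. The most likely grid point is then accurate, and it has mass at least $1/|G|$. In both cases, (8) gives
$$\nu_t\big(\mu(\lambda_1)\ge\mu(g_j)+\delta/2\big)\ge ch^{D+d}/\zeta_1\qquad(j\ge2).\tag{10}$$

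Suppose that arm $j\ge2$ is pulled in round $t+1$ and $N_j(t)\ge k_0$. Lemma 8, with (9) and (10), gives $T-t\le CLh^{-D-d}\zeta_1$. Therefore
$$\sum_{j\ge2}N_j(T)\le K(k_0+1)+CLh^{-D-d}\zeta_1.$$
By Lemma 5, the regret is at most $C(L^{12d+21}+L^{3D+6d+4})\le L^{20D}$.

*Part (ii).* Take $h\le\rho_0$. With probability at least $1-C_he^{-c_hn}$, every point of $G^K$ is a member, so (8) holds with $\chi=1/n$. The shift argument above shows that each $g_j$ is almost surely unique. By convexity, $g_j$ is a grid neighbor of $\lambda_j^*$, so it is accurate. Fix such an ensemble. From now on, constants may depend on it.

For $g\ne g_j$, the process $\ell_{j,k}(g_j)-\ell_{j,k}(g)$ is a random walk with positive drift. Its increments have a finite moment generating function near zero. By Chernoff's bound, with probability at least $1-1/T$, all these walks exceed $5L$ for all $k\ge k_0:=CL$. On this event, (9) holds.

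Let $g^-$ be the largest grid point strictly below $\lambda_1^*$. It is accurate. Define
$$\xi=1+\sum_{g\in G,\ g<g^-}\ \sum_{k\ge0}\exp\{\ell_{1,k}(g)-\ell_{1,k}(g^-)\}.$$
With $x=g^--g>0$, the $k$th summand has mean
$$\exp\Big\{k\big[\psi(g^-)-\psi(g^--x)\big]-k\big[\psi(\lambda_1^*)-\psi(\lambda_1^*-x)\big]\Big\}.$$
This decays geometrically in $k$, by strict convexity of $\psi$. Thus $\mathbb E\xi<\infty$.

At all times, $\bar\nu_t(\lambda_1\ge g^-)\ge1/\xi$. Since $\mu$ is increasing, (10) holds with right side $1/(n\xi)$. Lemma 8 now bounds the number of suboptimal pulls by $K(k_0+1)+CL\xi$. Taking expectations gives regret $O(\log T)$. ∎

### B.2 Auxiliary lemmas

The next lemma is a quantitative form of the classical fact that a known arm, once optimal, remains optimal (Bradt et al., 1956).

**Lemma 8 (Pulling a known arm).** *Let $\theta$ be a prior on $\Lambda^K$ with $\theta(\lambda_j\ne g)\le T^{-4}$ for some $j\ge2$ and $g\in\Lambda$. If pulling arm $j$ first is optimal for $\theta$ with $s\le T$ rounds left, then*
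$$s\cdot\theta\big(\mu(\lambda_1)\ge\mu(g)+\delta/2\big)\le CL.$$

**Proof.** Assume $s\ge2$, and let $\theta'$ be $\theta$ conditioned on $\lambda_j=g$. Replacing $\theta$ by $\theta'$ changes the expected total reward of any algorithm by at most $CT^{-3}$. Let $F(k)$ be the optimal expected total reward over $k$ rounds under $\theta'$, minus $k\mu(g)$. Under $\theta'$, a pull of arm $j$ gives no information. The hypothesis therefore implies
$$F(s)\le F(s-1)+CT^{-3}.$$

An algorithm can play optimally for $s-1$ rounds and then repeat one of its earlier actions, chosen uniformly. So $F(s)\ge\frac s{s-1}F(s-1)$, and hence $F(s-1)\le CT^{-2}$.

Now consider the algorithm that first pulls arm 1 for $\min\{s-1,\lceil CL\rceil\}$ rounds. It keeps arm 1 if the empirical mean exceeds $\mu(g)+\delta/4$, and otherwise switches to arm $j$. If any rounds remain, the empirical mean has error less than $\delta/4$ with probability at least $1-1/T$. On that event, arm 1 is kept whenever $\mu(\lambda_1)\ge\mu(g)+\delta/2$, and it is kept only if $\mu(\lambda_1)>\mu(g)$. Thus
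$$F(s-1)\ge(s-1)\,\frac\delta2\,\theta'\big(\mu(\lambda_1)\ge\mu(g)+\delta/2\big)-CL.$$
Combining the two bounds on $F(s-1)$ proves the lemma. ∎

## C Transferring optimality to the true environment

The first step compares the selected algorithm with a base policy, as in Chen et al. (2022). Our base policy falls back on the selected algorithm itself, which cancels the contribution of near ties. The second step is the moment argument of Khas'minskii (1959).

**Proof of Proposition 4.**

*Step 1: expected mistakes under any prior.* Let $\pi$ be optimal for a prior $\theta$ on $\Lambda^K$ and a horizon $s\le T$. Define $\pi'$ as follows, stopping when the horizon is reached. It first pulls each arm $\lceil CL/\varepsilon^2\rceil$ times. If one empirical mean exceeds all the others by more than $\varepsilon/2$, it plays that arm from then on. Otherwise it starts $\pi$ afresh.

By Bernstein's inequality, uniformly over $\lambda\in\Lambda^K$, all empirical means have error less than $\varepsilon/4$ with probability at least $1-1/T$. On that event, $\pi'$ commits only to an optimal arm, and it does commit if $\lambda\in\mathcal S$. Hence
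$$\mathrm{Reg}_s(\pi',M_\lambda)\le CL\varepsilon^{-2}+\mathbf 1\{\lambda\notin\mathcal S\}\,\mathrm{Reg}_s(\pi,M_\lambda).$$
Integrating and using the optimality of $\pi$ gives
$$\int_{\mathcal S}\mathrm{Reg}_s(\pi,M_\lambda)\,\theta(d\lambda)\le CL\varepsilon^{-2}.$$
On $\mathcal S$, every suboptimal pull costs at least $\varepsilon$. So the expected number of rounds with $\lambda\in\mathcal S_{A_t}$ is at most $CL\varepsilon^{-3}$.

*Step 2: an exponential moment.* Let $\mathbb E_\nu$ denote expectation when $\lambda\sim\nu$, and put $x_s=\nu_{s-1}(\mathcal S_{A_s})\in[0,1]$. Given $\mathcal H_{s-1}$, the action $A_s$ is independent of $\lambda$. Thus $x_s$ is the conditional probability of $\{\lambda\in\mathcal S_{A_s}\}$ given $(\mathcal H_{s-1},A_s)$.

Since $\widehat\pi$ is $0$-optimal, Step 1 applies with $\theta=\nu_t$. It gives, almost surely,
$$\mathbb E_\nu\Big[\sum_{s\ge t}x_s\,\Big|\,\mathcal H_t\Big]\le V:=1+CL\varepsilon^{-3}.$$
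Summing out the largest index repeatedly,
$$\mathbb E_\nu X_T^k\le k!\sum_{s_1\le\dots\le s_k}\mathbb E_\nu[x_{s_1}\cdots x_{s_k}]\le k!\,V^k.$$
Therefore $\mathbb E_\nu e^{X_T/(2V)}\le2$.

*Step 3: change of measure.* Let $\tau$ be the first time at which $X_t>2V\log(2T/Z_t)$. In $M^*$,
$$\mathbb P(\tau\le T)=\mathbb E_\nu\big[\mathbf 1\{\tau\le T\}/Z_\tau\big]\le\frac{\mathbb E_\nu e^{X_T/(2V)}}{2T}\le\frac1T.\qquad∎$$
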